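\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\simi}{sim}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}

\title{Nothing left to restore: linear graph smoothing\\ is Bayes-optimal on sparse latent space graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

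\begin{abstract}
When node features are partial observations of latent variables that also generate a graph, smoothing the features along the graph restores part of the missing information. We determine how much of it can be restored by \emph{any} algorithm, and prove that a linear combination of smoothed features restores that much. The latent variables are anisotropic Gaussians whose dimension $d$ diverges at any speed, and the features are a projection satisfying an observability condition. The graph has $n$ nodes and any degree $3\leq\Delta=o(n)$. It is either a regular graph drawn from the Gaussian kernel, or an arbitrary, possibly adversarial, graph whose edges have nearly maximal total similarity. We give the Bayes risk in closed form, for all linear labels outside a vanishing fraction of directions, and show that an explicit linear Graph Neural Network (GNN) attains it. Neither non-linearities nor unbounded computation on the whole graph improve on it. For a suitable degree, all the missing information is restored as soon as $n\gg d$. The proof shows, by counting the entropy of the edges, that the posterior distribution is close to a Gaussian Markov field on the observed graph.
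\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) predict the label of a node by mixing its features with those of its neighbors. The simplest ones do so linearly. If $Z$ is the matrix of node features and $L$ is the matrix that averages over neighbors, they output
\begin{equation}\label{eq:gnn}
\hat Y=Z\beta_0+LZ\beta_1+\dots+L^kZ\beta_k ,
\end{equation}
keeping either the last term alone \cite{SGC} or all of them \cite{SIGN}. These models often compete with much richer ones, even though the last term becomes uninformative for large $k$, which is known as \emph{oversmoothing} \cite{Li18}.

Keriven \cite{Keriven} gave an explanation of why smoothing helps in the first place. Each node carries a latent variable in $\RR^d$, the features are a projection of it, and the graph links nodes with close latent variables. The projection loses information, and mean aggregation brings some of it back. His proof compares one step of smoothing with none, on a complete weighted graph with $n\gtrsim e^d$ nodes. It raises two questions: \textbf{how much of the lost information does the graph contain, and how much of it does smoothing recover?}

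We answer both for the regression model of \cite{Keriven} on sparse unweighted graphs. Sparsity is what gives the questions their content, since exact kernel weights would reveal all pairwise distances. Our results are the following.
\begin{itemize}
\item \emph{Smoothing recovers everything that can be recovered.} The predictor \eqref{eq:gnn} asymptotically matches the best function of the entire graph and all the features, and their common risk has a closed form (Thm.~\ref{thm:main}). This holds from bounded to nearly linear degree, and in any diverging dimension.
\item \emph{The construction of the graph does not matter.} All graphs of maximal degree $\Delta$ with nearly maximal total similarity have the same Bayes risk and admit the same optimal weights. When $n/\Delta$ is below an explicit exponential threshold, the Gaussian kernel graph shares them too.
\item \emph{Oversmoothing is a cost of keeping a single order.} When $d=O(\log(n/\Delta))$, we compute the risk of every single order $k$, and give a threshold below which a latent direction is erased as $k$ grows (Thm.~\ref{thm:fixed} and Cor.~\ref{cor:over}).
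\end{itemize}

\paragraph{Related Work}
After \cite{Keriven}, finite-depth smoothing has mostly been studied on contextual stochastic block models \cite{Wu23,Vinas}. There, linear GNNs have been compared with the exact recovery threshold \cite{WangWang} and, by the replica method, with the Bayes risk \cite{Duranthon}. On sparse graphs, Baranwal, Fountoulakis and Jagannath \cite{Baranwal} study optimality among \emph{local} classifiers, with a non-linear architecture. Jia and Benson \cite{JiaBenson} derive linear graph convolutions by \emph{postulating} a Gaussian Markov field on a given graph. In our setting the latent variables are independent, the graph is built from them, and the Markov structure has to be proved.

For high-dimensional geometric graphs without node features, spectral methods \cite{LiSchramm,FernandezZhu} and a rate-distortion bound \cite{MaoZhang} locate the scale $d\asymp\Delta\log(n/\Delta)$ at which recovering inner products becomes impossible. Dense anisotropic graphs are treated in \cite{MaoMuthukumar}. These works give orders of magnitude and not the Bayes risk. Cao and Zhu \cite{CaoZhu} prove a semicircle law for spherical threshold graphs by the moment method. We need an analogue for our graphs as a tool, and obtain it differently.

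Several ingredients come from elsewhere. Bounding the information in a graph by its entropy is the method of \cite{MaoZhang}, and entropy was used to prove Gaussianity on regular graphs in \cite{Backhausz}. An approximate Markov property of the posterior is classical for block models \cite{MNS}. Our linear equation for the posterior mean is a matrix-valued form of the Bethe Hessian \cite{Saade,DallAmico}. The edge correlation $\Gamma$ below is that of Gaussian entropic transport \cite{Janati}, and its saturation is the freezing of the random energy model \cite{Derrida}.

\paragraph{Outline}
Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:fixed} treats a single order of smoothing. Sec.~\ref{sec:main} contains the main theorem, a sketch of its proof and an example. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $\norm{x}_J^2=x^\top Jx$. For a random matrix $V$ with $n$ rows, $\av{V}^2=\frac1{nd}\EE\norm{V}_F^2$. For deterministic matrices,
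\[
B\approx B'\quad\text{means}\quad\norm{B-B'}_*=o(d).
\]
A graph is identified with its set of edges, and has no loops or multiple edges. Shannon entropy is $H$ and relative entropy is $\KL$. All parameters may depend on $n\to\infty$, except a constant $\kappa\geq1$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $\kappa$.

\paragraph{Latent variables and features.}
As in \cite{Keriven}, the latent variables $x_1,\ldots,x_n\in\RR^d$ are iid with law $P=\Nn(0,\Sigma)$, the labels are $y_i=x_i^\top\beta^\star$, and the features are $z_i=M^\top x_i$, where $M\in\RR^{d\times p}$ and $M^\top M=\Id$. The columns of $N\in\RR^{d\times(d-p)}$ form an orthonormal basis of $\ker M^\top$. With one row per node, $Z=XM$ is observed and $U=XN$ is hidden. The eigenvalues and orthonormal eigenvectors of $\Sigma$ are $\lambda_a$ and $e_a$.

\begin{assump}\label{ass}
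We have $d\to\infty$, $\ \kappa^{-1}\Id\preceq\Sigma\preceq\kappa\,\Id$, and
\begin{equation}\label{eq:obs}
\norm{(\Sigma-s\,\Id)v}\geq\kappa^{-1}\norm{v}\qquad\text{for all }s\in\RR\text{ and }v\in\ker M^\top .
\end{equation}
\end{assump}

This assumption is in force throughout. Condition \eqref{eq:obs} is a quantitative form of the Hautus observability test \cite{Hautus}: no approximate principal direction is invisible in the features. It forces $p\gtrsim d$, but the ratio $p/d$ may be any small constant. It holds for block-diagonal copies of any fixed pair $(\Sigma_0,M_0)$ such that $\ker M_0^\top$ contains no eigenvector of $\Sigma_0$.

\paragraph{Random graph models.}
Let $3\leq\Delta=o(n)$ with $n\Delta$ even, and set $\ell=\log(n/\Delta)$ and $b=\Delta-1$. The total similarity of a graph is $\simi(G)=\sum_{ij\in G}x_i^\top x_j$. Our results hold for each of the following models.
\begin{itemize}
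\item \textbf{Kernel graph.} Given $X$, the graph $G$ is drawn among $\Delta$-regular graphs with probability proportional to $\prod_{ij\in G}W_g(x_i,x_j)$, where $W_g(x,x')=e^{-\norm{x-x'}^2/2}$ is the Gaussian kernel of \cite{Keriven}. Equivalently, edges are independent with odds proportional to $W_g$, conditioned on all degrees being $\Delta$.
\item \textbf{Neighbor graph.} Here $\ell\leq\kappa d$, and $G$ is \emph{any} random graph of maximal degree at most $\Delta$, depending on $X$ in any way, such that $\EE\simi(G)\geq(1-o(1))\,\EE\max_{G'}\simi(G')$. The maximum is over graphs of maximal degree at most $\Delta$.
\end{itemize}
Neighbor graphs include the $\Delta$-regular graph of least total squared length, which is the $b$-matching construction of semi-supervised learning \cite{Jebara}. When $\Delta\gg\log n$ and $d\gg\log^3n$, they also include threshold and nearest-neighbor graphs for the inner product (App.~\ref{app:examples}).

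\paragraph{Graph smoothing.}
With $A$ the adjacency matrix, mean aggregation is the multiplication by $L=A/\Delta$. In a neighbor graph, a missing neighbor thus counts as zero. Only a vanishing fraction of them is missing (Lemma~\ref{lem:eff}).

\paragraph{Learning.}
A predictor is any function $\hat Y(G,Z)\in\RR^n$, which may depend on the parameters of the model, including $\beta^\star$. Its risk is $n^{-1}\EE\norm{X\beta^\star-\hat Y}^2$. This is the population risk of a model trained beforehand and applied to a new graph. Its minimum is the \emph{Bayes risk}
\[
\Rr^\star=(\beta^\star)^\top C^\star\beta^\star,\qquad C^\star=\tfrac1n\EE(X-\hat X)^\top(X-\hat X),\qquad\hat X=\EE[X\mid G,Z].
\]
Our results describe such error covariances up to $\approx$. They therefore give the risk up to $o(1)$ on average over $\beta^\star$ in the unit sphere, and uniformly over the unit vectors of a subspace of codimension $o(d)$.

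\paragraph{Effective bandwidth.}
For $h>0$, let $\Gamma_h$ have eigenvectors $e_a$ and eigenvalues $\rho_a\in(0,1)$, and define $\Ii_h$, by
\[
\frac{\rho_a}{1-\rho_a^2}=\frac{\lambda_a}{h},\qquad\Ii_h=-\frac12\sum_a\log(1-\rho_a^2).
\]
The function $\Ii_h$ decreases from $\infty$ to $0$. Let $h_c$ solve $\Ii_{h_c}=\ell$. From now on,
\[
h=\max(1,h_c)\ \text{ for the kernel graph},\qquad h=h_c\ \text{ for neighbor graphs},
\]
and $\Gamma=\Gamma_h$, $\Ii=\Ii_h$. We will see that $\rho_a$ is the correlation between neighbors in the direction $e_a$. We have $\Ii\leq\ell$, with equality unless $h=1$. In both models $h\gtrsim1$, and hence
\begin{equation}\label{eq:scales}
\rho_a\asymp\frac1h,\quad 1-\rho_a\gtrsim1,\quad|\rho_a-\rho_{a'}|\asymp\frac{|\lambda_a-\lambda_{a'}|}{h},\quad\Ii\asymp\frac d{h^2}\asymp\min(d,\ell)\to\infty .
\end{equation}
The signal-to-noise ratio and the central matrix of the paper are
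\begin{equation}\label{eq:theta}
\sigma=\frac{\Delta}{h^2}\asymp\Delta\min\Big(1,\frac\ell d\Big),\qquad\Theta=\Gamma+\frac h\Delta\Sigma^{-1}=\frac{\Gamma^{-1}+b\,\Gamma}{\Delta}.
\end{equation}
The eigenvalues $\theta_a$ of $\Theta$ are at least $t_\star=2\sqrt b/\Delta$. Finally, $\nu$ is the Kesten--McKay law \cite{McKay}, that is, the spectral measure of mean aggregation on the $\Delta$-regular tree. It has density $\frac{\Delta\sqrt{t_\star^2-t^2}}{2\pi(1-t^2)}$ on $[-t_\star,t_\star]$, and for $\theta\geq t_\star$,
\begin{equation}\label{eq:stieltjes}
m(\theta):=\int\frac{\nu(dt)}{\theta-t}=\frac{\Delta r}{1-r^2},\qquad\text{where }r\in(0,b^{-1/2}]\text{ solves }r^{-1}+br=\Delta\theta .
\end{equation}

\section{Oversmoothing: a single order}\label{sec:fixed}

We first keep only the last term of \eqref{eq:gnn}. Let $C^{(k)}$ be the error covariance of the best least-squares predictor of $X$ of the form $L^kZB$, with $B$ deterministic. It is governed by the measures
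\begin{equation}\label{eq:mu}
\mu_a(dt)=\frac h\Delta\,\frac{\nu(dt)}{\theta_a-t}+w_a\delta_{\theta_a},\qquad w_a=\lambda_a-\frac h\Delta m(\theta_a)=
\begin{cases}0&\text{if }b\rho_a^2\leq1,\\[2pt] \lambda_a\dfrac{\Delta(b\rho_a^2-1)}{b^2\rho_a^2-1}&\text{otherwise.}\end{cases}
\end{equation}
The last equality is \eqref{eq:stieltjes} with $r=\min(\rho_a,1/(b\rho_a))$. The measure $\mu_a$ describes how the latent coordinate $Xe_a$ spreads over the spectrum of $L$. Its atom appears at the Kesten--Stigum threshold \cite{KS}. Let $s_{a,k}=\int t^k\mu_a(dt)$ and $\Sigma_k=\sum_as_{a,k}e_ae_a^\top$.

\begin{theorem}[Risk at every fixed order.]\label{thm:fixed}
Suppose that $h\leq\kappa$. For every fixed $k\geq0$,
\[
C^{(k)}\approx\bar C^{(k)}:=\Sigma-\Sigma_kM(M^\top\Sigma_{2k}M)^{-1}M^\top\Sigma_k .
\]
\end{theorem}

The proof is in App.~\ref{app:fixed}. The moments satisfy $s_{a,0}=\lambda_a$ and $s_{a,k+1}=\theta_as_{a,k}-\frac h\Delta\int t^kd\nu$. For large degree this gives $\Sigma_k\approx\Gamma^k\Sigma$, the geometric shrinking described in \cite{Keriven}, with $\Gamma$ in place of $(\Id+\Sigma^{-1})^{-1}$. At bounded degree, weakly correlated directions are lost even without any regularization.

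\begin{corollary}\label{cor:over}
Fix $\Delta,h,\lambda_a$ such that $b\rho_a^2\leq1$. Then $e_a^\top\bar C^{(k)}e_a\to\lambda_a$ as $k\to\infty$.
\end{corollary}
\begin{proof}
We have $\Sigma\succeq\bar C^{(k)}\succeq\Sigma-\Sigma_k\Sigma_{2k}^{-1}\Sigma_k$. For small $\delta>0$, Cauchy--Schwarz gives $|s_{a,k}|\leq\lambda_a(t_\star-\delta)^k+\big(s_{a,2k}\,\mu_a\{|t|>t_\star-\delta\}\big)^{1/2}$. Since $\mu_a$ has support $[-t_\star,t_\star]$ and no atom, $s_{a,k}^2/s_{a,2k}\to0$.
\end{proof}

\section{Optimal smoothing: Bayes risk}\label{sec:main}

We now keep all the terms of \eqref{eq:gnn}, and compare with all possible predictors. There is no restriction on $h$ in this section.

\begin{theorem}[Linear smoothing is Bayes-optimal.]\label{thm:main}
Under Assumption~\ref{ass}, let $G$ be the kernel graph or any neighbor graph. Then
\begin{equation}\label{eq:bayes}
C^\star\approx\frac h\Delta\,N\,m\big(N^\top\Theta N\big)N^\top ,
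\end{equation}
where $m$ is applied to the eigenvalues. Moreover, for every $k\geq1$ there are matrices $B_0,\ldots,B_k\in\RR^{p\times d}$, depending only on $(\Sigma,M,\Delta,h,k)$, such that
\begin{equation}\label{eq:linear}
\Big\lVert\hat X-\sum_{j=0}^kL^jZB_j\Big\rVert_{\mathrm{av}}\leq\frac{C\min(h,\Delta/h)}{k}+o(1),
\end{equation}
where the $o(1)$ does not depend on $k$.
\end{theorem}

With the weights $\beta_j=B_j\beta^\star$, the excess risk of \eqref{eq:gnn} over $\Rr^\star$, averaged over unit vectors $\beta^\star$, is exactly the square of the left-hand side of \eqref{eq:linear}. For a given accuracy, a bounded depth suffices if $\Delta$ is bounded or $d=O(\ell)$. A depth of order $\sqrt\Delta$ always suffices.

\begin{corollary}[What the graph restores.]\label{cor:regimes}
Suppose also that $d-p\geq d/\kappa$.
\begin{enumerate}
\item The graph is useless, that is, $C^\star\approx C^{(0)}$, if and only if $\sigma\to0$.
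\item The latent variables are fully restored, that is, $C^\star\approx0$, if and only if $\sigma\to\infty$. Some degree $\Delta=o(n)$ achieves this for the kernel graph if and only if $n/d\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Sketch of proof}\label{sec:sketch}

We cannot work with the likelihood of $G$. For the kernel graph it involves a sum over all regular graphs, and for neighbor graphs it is arbitrary. We compare it instead with a product over edges. Define
\begin{equation}\label{eq:mehler}
K(x,x')=\exp\Big(\Ii+\frac{2x^\top x'-x^\top\Gamma x-x'^\top\Gamma x'}{2h}\Big),\qquad q_{ij}=\frac\Delta nK(x_i,x_j).
\end{equation}
Completing the square shows that $K(x,x')P(dx')$ is the law $\Nn(\Gamma x,h\Gamma)$. In particular, $\int K(x,x')P(dx')=1$. The next lemma, proved in App.~\ref{app:eff}, contains all that we use about the two models.

\begin{lemma}\label{lem:eff}
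We have $\EE|G|=(1-o(1))n\Delta/2$, and
\begin{equation}\label{eq:eff}
\EE\log\frac{\PP(G\mid X)}{\prod_{ij\in G}q_{ij}}=-H(G\mid X)-\EE\sum_{ij\in G}\log q_{ij}\leq o(n\Delta\Ii).
\end{equation}
\end{lemma}

For neighbor graphs the reason is simple. Naming an edge takes about $\ell$ nats. An edge of nearly maximal similarity spends all of them on saying that its endpoints are correlated, so it cannot say anything else.

If the likelihood were exactly $\prod_{ij\in G}q_{ij}$, the posterior would be a Gaussian Markov field. In general this field is not even normalizable on the whole graph. We use it only on a small random set $S$, which contains each node independently with probability $\eta$ and is independent of everything else. For $i\in S$, let $r_i$ be the number of its neighbors outside $S$, and
\begin{equation}\label{eq:cond}
J_i=\Sigma^{-1}+\frac{r_i}h\Gamma,\qquad\bar x_i=\frac1hJ_i^{-1}\sum_{j\notin S:\,ij\in G}x_j .
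\end{equation}

\begin{lemma}\label{lem:post}
For fixed $\eta\in(0,1/2)$ and $n$ large enough,
\[
\EE\,\KL\Big(\mathrm{Law}(X_S\mid G,S,X_{S^c})\ \Big\Vert\ \bigotimes_{i\in S}\Nn(\bar x_i,J_i^{-1})\Big)\leq C\eta^2\sigma nd .
\]
\end{lemma}

The error is of order $\eta^2$, while $S$ contains a fraction $\eta$ of the nodes. Averaging over $S$ and letting $\eta\to0$ therefore gives asymptotically exact equations. Set
\[
g=1+\sigma,\qquad\omega=\frac{hg}\Delta=\frac h\Delta+\frac1h,\qquad R=\frac{X\Theta-LX}{\omega}.
\]
The normalization is such that $\theta_a\asymp\omega$.

\begin{lemma}\label{lem:stein}
(a) $\av{R}\lesssim1$. \ (b) $\av{\EE[RN\mid G,Z]}\to0$. \ (c) Uniformly over linear operators $\Ff$ on $(\RR^{n\times d},\norm{\cdot}_F)$ that depend only on $G$ and have norm at most one,
\[
\EE\langle\Ff X,R\rangle=g^{-1}\EE\tr\Ff+o(nd).
\]
\end{lemma}

Part (b) is an approximate \emph{linear} equation for the posterior mean $\hat U=\hat XN$:
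\begin{equation}\label{eq:sylvester}
L\hat U-\hat U(N^\top\Theta N)\simeq Z(M^\top\Theta N).
\end{equation}
To solve it we need the spectrum of $L$. A tilde will denote rescaling by $1/\omega$: thus $\tilde L=L/\omega$, $\tilde\Theta=\Theta/\omega$, and $\tilde\nu,\tilde\mu_a$ are the images of $\nu,\mu_a$ under $t\mapsto t/\omega$.

\begin{lemma}\label{lem:spec}
Uniformly over $1$-Lipschitz $f:\RR\to[-1,1]$, we have $\frac1n\EE\tr f(\tilde L)-\int fd\tilde\nu\to0$.
\end{lemma}

By \eqref{eq:obs}, the eigenvalues of $N^\top\Theta N$ lie above the support of $\nu$, so \eqref{eq:sylvester} determines $\hat U$ on the bulk of the spectrum. The few eigenvalues of $L$ above the bulk may carry a constant share of the signal, and there \eqref{eq:sylvester} can be singular. We use (c) to show that the component of $X$ on such an eigenvector of $L$ is close to an eigenvector of $\Sigma$ with a known eigenvalue. By \eqref{eq:obs} again, its observed part determines its hidden part linearly. This gives a Lipschitz filter, which we approximate by a polynomial. The details are in App.~\ref{app:main}.

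\subsection{Intuition and exact computation on an example}\label{sec:example}

Let $v$ be an eigenvector of $N^\top\Theta N$ with eigenvalue $\theta$. On the bulk, \eqref{eq:sylvester} reads
\[
\hat Uv\simeq-(\theta\,\Id-L)^{-1}ZM^\top\Theta Nv .
\]
For $\theta>1$ this is a geometric sum of all smoothed features, as in personalized PageRank propagation \cite{APPNP}. Thus \textbf{each hidden direction has its own optimal amount of smoothing}, set by its eigenvalue $\theta$.

Consider $d/2$ block-diagonal copies of the planar example of \cite{Keriven}. In each block, the eigenvalues are $\lambda_1=2$ and $\lambda_2=1/2$, with eigenvectors $[1,1]/\sqrt2$ and $[-1,1]/\sqrt2$, and the first coordinate is observed. Let $\beta^\star$ be a unit eigenvector for $\lambda_1$. Take the kernel graph with fixed $\Delta$ and $d=o(\log n)$, so that $h=1$. The model is invariant under orthogonal mixing of the copies. All error covariances are then block-diagonal with equal blocks, and $\approx$ gives the limit for this particular label. The risks of order $k$ and of the best predictor satisfy
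\[
\Rr^{(k)}\to\lambda_1-\frac{s_{1,k}^2}{s_{1,2k}+s_{2,2k}},\qquad\Rr^\star\to\frac1{2\Delta}\,m\Big(\frac{\theta_1+\theta_2}2\Big).
\]
For $\Delta=10$ these formulas give the following values, where $k\to\infty$ is taken after $n\to\infty$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$k=0$&$k=1$&$k=2$&$k=3$&$k\to\infty$&all orders combined (Bayes)\\
\midrule
$0.400$&$0.288$&$0.188$&$0.177$&$0.145$&$0.092$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Discussion}
The exponential sample size of \cite{Keriven} has a precise counterpart here. If $n\geq\Delta e^{\Ii_1}$, the kernel graph has the correlations prescribed by its kernel. Below this size, the sample contains too few pairs that close, and the effective bandwidth rises to $h_c$. Linear smoothing is optimal on both sides of this transition.

\section{Conclusion and outlooks}

On sparse graphs built from partially observed Gaussian latent variables, we computed the information that the graph adds to the features, and showed that mean aggregation followed by linear regression extracts all of it. The risk depends on the graph only through its degree and an effective bandwidth.

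The theorem has limits. It needs $d\to\infty$ and nearly equal degrees, and it may miss $o(d)$ label directions. It concerns population weights and predictors that see no labels on the test graph. It does not cover the Gaussian mixture of \cite{Keriven}, for which we expect non-linearities to be necessary. The proof of Lemma~\ref{lem:post} does not use equal degrees, so irregular graphs are a natural next step, with weights that depend on the local shape of the graph.

\appendix
\section*{Appendix}

App.~\ref{app:post} studies the posterior, App.~\ref{app:spec} the spectrum and App.~\ref{app:risk} the risks. App.~\ref{app:tech} does not depend on the others. It states the classical results that we use and proves Lemma~\ref{lem:eff}. A scalar added to a matrix stands for that multiple of $\Id$.

\section{The posterior distribution}\label{app:post}

\subsection{Proof of Lemma \ref{lem:post}}

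We prove a version with side information, which is needed in App.~\ref{app:spec}. Let $\Omega$ be a random variable with finitely many values, and $F=F(\Omega)$ a graph of maximal degree at most $\Delta$. Call $(\Omega,F)$ \emph{admissible} if each graph is the image of at most $e^{C'n\Delta}$ values of $\Omega$, for some $C'$ independent of $n$, and
\[
-H(\Omega\mid X)-\EE\sum_{ij\in F}\log q_{ij}\leq o(n\Delta\Ii).
\]
By Lemma~\ref{lem:eff}, the pair $(G,G)$ is admissible.

\begin{lemma}\label{lem:postgen}
Let $(\Omega,F)$ be admissible, and define $J_i,\bar x_i$ by \eqref{eq:cond} with the graph $F$. Then the bound of Lemma~\ref{lem:post} holds for $\mathrm{Law}(X_S\mid\Omega,S,X_{S^c})$.
\end{lemma}

\begin{proof}
Let $q'_{ij}=\Delta/n$ if both $i,j\in S$, and $q'_{ij}=q_{ij}$ otherwise. Given $(S,X_{S^c})$, define a probability measure on the values $(X_S,\alpha)$ of $(X_S,\Omega)$ by
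\[
\QQ(dX_S,\alpha)=\mathcal Z^{-1}P^{\otimes S}(dX_S)\prod_{ij\in F(\alpha)}q'_{ij}.
\]
Bounding the sum over $\alpha$ by a sum over all graphs,
\[
\mathcal Z\leq e^{C'n\Delta}\prod_{ij\subset S\text{ or }ij\subset S^c}(1+q'_{ij})\ \prod_{i\in S}\int\prod_{j\notin S}(1+q_{ij})\,P(dx_i).
\]
Given $S$, each factor of the first product has expectation $1+\Delta/n$. Each factor of the second has expectation $(1+\Delta/n)^{|S^c|}$, as we see by integrating first over the independent $x_j$. Jensen's inequality, applied to each factor separately, gives $\EE\log\mathcal Z\leq(C'+1)n\Delta=o(n\Delta\Ii)$.

The true conditional law of $(X_S,\Omega)$ is $P^{\otimes S}(dX_S)\PP(\Omega=\alpha\mid X)$. Its expected relative entropy with respect to $\QQ$ equals
\[
-H(\Omega\mid X)-\EE\sum_{ij\in F}\log q'_{ij}+\EE\log\mathcal Z\leq o(n\Delta\Ii)+\eta^2\,\EE\sum_{ij\in F}\log K(x_i,x_j),
\]
because $S$ is independent of $(X,\Omega)$. By \eqref{eq:mehler} and Lemma~\ref{lem:edges}, the last expectation is at most $n\Delta\Ii/2+\EE\simi(F)/h\lesssim n\Delta\Ii\asymp\sigma nd$.

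Under $\QQ$ and given $\alpha$, the law of $X_S$ is $\bigotimes_{i\in S}\Nn(\bar x_i,J_i^{-1})$. The chain rule for relative entropy concludes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stein}}

\begin{proof}
Fix $\eta\in(0,1/2)$. By \eqref{eq:scales}, $\kappa^{-1}\Id\preceq J_i\preceq Cg\,\Id$. Let $\Xi$ have rows $\xi_i=g^{-1}J_i(x_i-\bar x_i)$ for $i\in S$, and zero rows elsewhere. Averaging over $S$,
\[
\EE[\xi_i\mid X,G]=\frac\eta g\Big(\Sigma^{-1}x_i+\frac{1-\eta}h\sum_{j:\,ij\in G}(\Gamma x_i-x_j)\Big).
\]
The $i$th row of $R$ is $g^{-1}\big(\Sigma^{-1}x_i+\frac\Delta h\Gamma x_i-\frac1h\sum_{j:\,ij\in G}x_j\big)$. Hence
\begin{equation}\label{eq:avgS}
\EE[\Xi\mid X,G]=\eta\big((1-\eta)R+E\big),\qquad\av{E}\lesssim\eta+o(1).
\end{equation}
Indeed, the $i$th row of $E$ has norm at most $C(\eta+1-\deg(i)/\Delta)\norm{x_i}$, and we conclude by Cauchy--Schwarz, $\EE\norm{x_i}^4\lesssim d^2$ and Lemma~\ref{lem:eff}.

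Suppose that the rows of a random matrix $V$ vanish outside $S$, and that a $\sigma$-field $\mathcal A$ is independent of $S$. Conditional Cauchy--Schwarz on each row gives
\begin{equation}\label{eq:cs}
\av{\EE[V\mid\mathcal A]}\leq\sqrt\eta\,\av{V}.
\end{equation}

By Lemma~\ref{lem:post} and Talagrand's inequality, there is a matrix $X'$, equal to $X$ outside $S$, such that $X'_S$ has the law $\bigotimes\Nn(\bar x_i,J_i^{-1})$ given $(G,S,X_{S^c})$ and $\EE\sum_{i\in S}\norm{x_i-x_i'}_{J_i}^2\lesssim\eta^2\sigma nd$. Define $\Xi'$ from $X'$ in the same way as $\Xi$ from $X$. The bounds on $J_i$ give
\begin{equation}\label{eq:coupling}
\av{X-X'}\lesssim\eta\sqrt g,\qquad\av{\Xi-\Xi'}\lesssim\eta,\qquad\av{\Xi'}^2=\frac{\EE\sum_{i\in S}\tr J_i}{g^2nd}\lesssim\frac\eta g .
\end{equation}

\emph{(a)} We have $\av{\Xi}\lesssim\sqrt\eta$. Apply \eqref{eq:avgS} and \eqref{eq:cs} with $\eta=1/4$.

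\emph{(b)} Let $\mathcal B$ be generated by $(G,Z,S,X_{S^c})$. By the chain rule, the bound of Lemma~\ref{lem:post} still holds when both laws are further conditioned on $Z_S$. Under the conditioned Gaussian, the $u_i=N^\top x_i$ are independent with precision $N^\top J_iN$. Their means $\bar u_i$ satisfy $gN^\top\xi_i=N^\top J_iN(u_i-\bar u_i)$. Talagrand's and Jensen's inequalities give
\[
\EE\sum_{i\in S}\norm{\EE[u_i\mid\mathcal B]-\bar u_i}_{N^\top J_iN}^2\lesssim\eta^2\sigma nd,
\]
so that $\av{\EE[\Xi N\mid\mathcal B]}\lesssim\eta$. By \eqref{eq:cs}, $\av{\EE[\Xi N\mid G,Z]}\lesssim\eta^{3/2}$. Then \eqref{eq:avgS} yields $\av{\EE[RN\mid G,Z]}\lesssim\sqrt\eta+o(1)$, and $\eta$ is arbitrary.

\emph{(c)} Given $(G,S,X_{S^c})$, the vector $\xi_i'$ is centered, has covariance $\Id/g$ with $x_i'$, and is independent of the other rows of $X'$. With $\Ff_{ii}$ the diagonal blocks of $\Ff$,
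\[
\EE\langle\Ff X',\Xi'\rangle=g^{-1}\EE\sum_{i\in S}\tr\Ff_{ii}=\eta g^{-1}\EE\tr\Ff .
\]
Since $S$ is independent of $\Ff X$, and $\Xi-\Xi'$ vanishes outside $S$, \eqref{eq:coupling} gives
\[
\tfrac1{nd}\big|\EE\langle\Ff X,\Xi\rangle-\EE\langle\Ff X',\Xi'\rangle\big|\leq\sqrt\eta\,\av{X}\av{\Xi-\Xi'}+\av{X-X'}\av{\Xi'}\lesssim\eta^{3/2}.
\]
Insert \eqref{eq:avgS}, divide by $\eta$ and use (a). The error in (c) is at most $(C\sqrt\eta+o(1))nd$, uniformly in $\Ff$.
\end{proof}

\section{The spectrum}\label{app:spec}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
It suffices to prove the claim along a subsequence of any given subsequence. Both $\tilde\nu$ and the spectral distribution of $\tilde L$ have second moment at most $1/(\Delta\omega^2)=\sigma/g^2$. If $\sigma\to0$ or $\sigma\to\infty$, both converge to $\delta_0$. We may therefore assume that $\sigma$ has a limit in $(0,\infty)$, on which constants may now depend, and that $\Delta$ is either constant or divergent. Then $\omega\sqrt\Delta$ has a positive finite limit.

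Fix $\epsilon\in(0,1)$. Put each edge of $G$ independently in $G_1$ with probability $\epsilon$, and in $G_0$ otherwise.

\emph{Step 1: held-out edges cannot be predicted.} Let $\Tt$ be a set of pairs determined by $G_0$, with $|\Tt|\leq C'n\Delta$ for some fixed $C'$. We claim that
\begin{equation}\label{eq:unpred}
\EE|G_1\cap\Tt|=o(n\Delta).
\end{equation}
Let $\Omega=(G_0,G_1)$ and $G'=G\setminus(G_1\cap\Tt)$. The pair $(\Omega,G)$ is admissible, since $H(\Omega\mid X)\geq H(G\mid X)$ and $G$ has at most $2^{n\Delta/2}$ subsets. So is $(\Omega,G')$. Indeed, by \eqref{eq:logq}, removing $G_1\cap\Tt$ increases $-\EE\sum\log q_{ij}$ by at most $n\Delta/2$. Moreover, $\Omega$ is recovered from $G'$ by specifying the subset $G_0\subset G'$, and then the subset $G_1\cap\Tt$ of $\Tt$.

Apply Lemma~\ref{lem:postgen} and Talagrand's inequality to both pairs. The \emph{same} conditional law of $X_S$ is then close to two product Gaussians, with precisions $J_i$ and $J_i'$ built from the numbers of neighbors $r_i\geq r_i'$. By the triangle inequality, their expected squared Wasserstein distance is $\lesssim\eta^2nd$. In any coupling of two real variables, the $L^2$ distance is at least the difference of the standard deviations. Using this for each coordinate $e_a^\top x_i$, together with $\rho_a/h\asymp1/\Delta$, we get
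\[
d\;\EE\sum_{i\in S}\Big(\frac{r_i-r_i'}\Delta\Big)^2\lesssim\EE\sum_{i\in S}\norm{J_i^{-1/2}-(J_i')^{-1/2}}_F^2\lesssim\eta^2nd .
\]
By Cauchy--Schwarz, $2\eta(1-\eta)\EE|G_1\cap\Tt|=\EE\sum_{i\in S}(r_i-r_i')\lesssim\eta^{3/2}n\Delta$. As $\eta$ is arbitrary, \eqref{eq:unpred} follows.

\emph{Step 2: constant degree.} Fix $k$, and let $\Tt$ be the set of pairs at distance at most $k$ in $G_0$. An edge on a cycle of $G$ of length at most $k$ belongs to $G_1\cap\Tt$ with probability at least $\epsilon(1-\epsilon)^k$. Hence the expected number of such edges is $o(n)$. So is the expected number of nodes of degree less than $\Delta$. Thus, for any fixed radius, all but $o(n)$ nodes on average have the same neighborhood as in the $\Delta$-regular tree. Counting closed walks, $\frac1n\EE\tr L^j\to\int t^jd\nu$ for all $j$, which proves the lemma in this case.

\emph{Step 3: divergent degree.} Let $A_0$ be the adjacency matrix of $G_0$, and write $i\sim j$ for adjacency in $G_0$. Fix $\zeta$ with $\operatorname{Im}\zeta\geq2$. Let $Q=(\zeta-A_0/\sqrt\Delta)^{-1}$, and let $Q^{(i)}$ be the same resolvent with node $i$ deleted. Both have norm at most $1/2$. For $l\neq i$, set $v_{il}=\sum_{j\sim i,\,j\neq l}Q^{(i)}_{jl}$. The Schur complement formula reads
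\[
\frac1{Q_{ii}}=\zeta-\frac1\Delta\sum_{j\sim i}Q^{(i)}_{jj}-\gamma_i,\qquad\gamma_i=\frac1\Delta\sum_{l\sim i}v_{il}.
\]
The number $v_{il}$ does not depend on whether $il\in G_0$. Conditioning on $G$ and summing over ordered pairs,
\[
\EE\sum_i|\gamma_i|\leq\frac1\Delta\EE\sum_{(i,l):\,il\in G_0}|v_{il}|=\frac{1-\epsilon}{\epsilon\Delta}\EE\sum_{(i,l):\,il\in G_1}|v_{il}| .
\]
For $l\not\sim i$, the $v_{il}$ are entries of $Q^{(i)}$ applied to the indicator of the neighbors of $i$, so $\sum_{l\not\sim i}|v_{il}|^2\leq\Delta$. For fixed $\delta>0$, the set $\Tt$ of non-edges $il$ of $G_0$ with $\max(|v_{il}|,|v_{li}|)>\delta$ thus has at most $n\Delta/\delta^2$ elements. By Cauchy--Schwarz and \eqref{eq:unpred}, the last expectation is at most
\[
\delta n\Delta+\big(2n\Delta\,\EE|G_1\cap\Tt|\big)^{1/2}=(\delta+o(1))n\Delta .
\]
Hence $\EE\sum_i|\gamma_i|=o(n)$.

The identities $Q_{jj}-Q^{(i)}_{jj}=Q_{ij}^2/Q_{ii}$ and $\sum_j|Q_{ij}|^2=|\operatorname{Im}Q_{ii}|/\operatorname{Im}\zeta$ give $\sum_{j\neq i}|Q_{jj}-Q^{(i)}_{jj}|\leq1$. Let $s$ be the Stieltjes transform at $\zeta$ of the semicircle law of variance $1-\epsilon$, so that $1/s=\zeta-(1-\epsilon)s$ and $|s|\leq1/2$. From $Q_{ii}-s=Q_{ii}s(1/s-1/Q_{ii})$,
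\[
|Q_{ii}-s|\leq\frac14\Big(\frac1\Delta\sum_{j\sim i}|Q_{jj}-s|+\frac1\Delta+|\gamma_i|+\Big|\frac{\deg_{G_0}(i)}\Delta-(1-\epsilon)\Big|\Big).
\]
Sum over $i$ and take expectations. The first term on the right is absorbed by the left-hand side, since degrees are at most $\Delta$. The last one sums to $o(n)$, by Lemma~\ref{lem:eff} and the binomial variance. Thus $\frac1n\EE\tr Q\to s$, and the expected spectral distribution of $A_0/\sqrt\Delta$ converges to that semicircle law.

Finally, $\EE\norm{A-A_0}_F^2/\Delta\leq\epsilon n$. By the Hoffman--Wielandt inequality, letting $\epsilon\to0$, the expected spectral distribution of $A/\sqrt\Delta$ converges to the standard semicircle law. So does $\nu$ dilated by $\sqrt\Delta$, as its density shows.
\end{proof}

\section{The risks}\label{app:risk}

Write $\tilde L=\sum_jt_j\varphi_j\varphi_j^\top$ with orthonormal $\varphi_j$. For a matrix $V$ with $n$ rows and a deterministic matrix-valued function $\Phi$, define the filtered matrix
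\[
V\star\Phi=\sum_j\varphi_j\varphi_j^\top V\,\Phi(t_j).
\]
Then $(V\star\Phi)\star\Phi'=V\star(\Phi\Phi')$, $\ \norm{V\star\Phi}_F\leq\norm{V}_F\max_j\norm{\Phi(t_j)}$, and $R=X\star(\tilde\Theta-t)$. We also have
\begin{equation}\label{eq:nuc}
\norm{\tfrac1n\EE V^\top V'}_*\leq d\,\av{V}\av{V'}.
\end{equation}
Call a function \emph{tame} if it is bounded and Lipschitz on $\RR$ in spectral norm, uniformly in $n$. For tame $\Phi$,
\begin{equation}\label{eq:steinmat}
\tfrac1n\EE X^\top(R\star\Phi)\approx g^{-1}\textstyle\int\Phi\,d\tilde\nu .
\end{equation}
To see this, test against a deterministic $B$ with $\norm B\leq1$. We have $\langle XB,R\star\Phi\rangle=\langle\Ff X,R\rangle$ for $\Ff V=V\star(B\Phi^\top)$, and $\tr\Ff=\sum_j\tr(B^\top\Phi(t_j))$. Apply Lemma~\ref{lem:stein}(c), and then Lemma~\ref{lem:spec} to $d^{-1}\tr(B^\top\Phi)$. Both are uniform in $B$.

\begin{lemma}\label{lem:measure}
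If $\Phi(t)=\sum_af_a(t)e_ae_a^\top$ is tame, then $\frac1n\EE X^\top(X\star\Phi)\approx\sum_a\big(\int f_ad\tilde\mu_a\big)e_ae_a^\top$.
\end{lemma}
\begin{proof}
Changing each $f_a$ by at most $\delta$ changes both sides by $O(\delta d)$ in nuclear norm. After mollifying, we may thus assume that the $f_a''$ are uniformly bounded. Then $\Phi_1=\sum_a\phi_ae_ae_a^\top$ is tame, where $\phi_a(t)=(f_a(t)-f_a(\tilde\theta_a))/(\tilde\theta_a-t)$. Moreover,
\[
X\star\Phi=X\sum_af_a(\tilde\theta_a)e_ae_a^\top+R\star\Phi_1 .
\]
By \eqref{eq:steinmat}, the left-hand side of the lemma is $\approx\sum_a\big(\lambda_af_a(\tilde\theta_a)+g^{-1}\int\phi_ad\tilde\nu\big)e_ae_a^\top$. This is the claim, since $\tilde\mu_a=g^{-1}(\tilde\theta_a-t)^{-1}\tilde\nu+w_a\delta_{\tilde\theta_a}$ has total mass $\lambda_a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\begin{proof}
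Constants may depend on $k$ here. Since $\omega\asymp1$, and the spectrum of $L$ and the supports of the $\mu_a$ lie in $[-1,1]$, Lemma~\ref{lem:measure} gives $\frac1n\EE X^\top L^jX\approx\Sigma_j$ for $j\leq2k$. These matrices have bounded norm. By Jensen's inequality and $s_{a,1}=\lambda_a\rho_a$, we have $s_{a,2k}\geq\lambda_a\rho_a^{2k}\geq c$.

Let $V=X-L^kZ(M^\top\Sigma_{2k}M)^{-1}M^\top\Sigma_k$, and
\[
D_0=\tfrac1n\EE V^\top V\approx\bar C^{(k)},\quad D_1=\tfrac1n\EE(L^kZ)^\top V\approx0,\quad D_2=\tfrac1n\EE Z^\top L^{2k}Z\approx M^\top\Sigma_{2k}M .
\]
All three have bounded norm, and $C^{(k)}=D_0-D_1^\top D_2^+D_1$, with $D_2^+$ the pseudo-inverse. Only $o(d)$ eigenvalues of $D_2$ are below $c/2$. Their contribution to $D_1^\top D_2^+D_1\preceq D_0$ has rank $o(d)$ and bounded norm. The contribution of the others has trace at most $2\norm{D_1}_F^2/c=o(d)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

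\begin{proof}
\emph{Step 1: a spectral gap.} Let $v=\sum_av_ae_a$ be a unit vector in $\ker M^\top$. We have $\min_s\norm{(\Gamma-s)v}^2=\frac12\sum_{a,a'}v_a^2v_{a'}^2(\rho_a-\rho_{a'})^2$, and likewise for $\Sigma$. So \eqref{eq:obs} and \eqref{eq:scales} give
\begin{equation}\label{eq:obsgamma}
\norm{(\Gamma-s)v}\gtrsim1/h\qquad\text{for all }s\in\RR .
\end{equation}
Hence $\norm{(\Id-\sqrt b\,\Gamma)v}$ is $\gtrsim\sqrt\sigma$. It is also at least $1-C\sqrt\sigma$, so it is $\gtrsim\sqrt g$. By \eqref{eq:theta},
\begin{equation}\label{eq:edge}
\theta_a-t_\star=\frac{(1-\sqrt b\rho_a)^2}{\Delta\rho_a},
\end{equation}
and $\Delta\rho_a\omega\asymp g$. Thus $T=N^\top\tilde\Theta N$ satisfies
\begin{equation}\label{eq:gap}
(\tilde t_\star+3c_0)\Id\preceq T\preceq C\,\Id
\end{equation}
for a constant $c_0>0$. Let $\chi$ be the piecewise linear function equal to $1$ below $\tilde t_\star+c_0$ and to $0$ above $\tilde t_\star+2c_0$.

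\emph{Step 2: above the bulk.} Consider the indices $a$ with $w_a>0$ and $\tilde\theta_a\geq\tilde t_\star+c_0$. For two of them with $\rho_a\geq\rho_{a'}$, we have $b\rho_{a'}^2>1$, so by \eqref{eq:edge},
\[
\theta_a-\theta_{a'}=\frac{\rho_a-\rho_{a'}}\Delta\Big(b-\frac1{\rho_a\rho_{a'}}\Big)\geq\frac{\rho_a-\rho_{a'}}{\rho_{a'}}\cdot\frac{b\rho_{a'}^2-1}{\Delta\rho_{a'}}\geq\frac{\rho_a-\rho_{a'}}{\rho_{a'}}(\theta_{a'}-t_\star).
\]
With \eqref{eq:scales}, this gives $|\lambda_a-\lambda_{a'}|\lesssim|\tilde\theta_a-\tilde\theta_{a'}|$. By linear interpolation, there is a tame $\psi:\RR\to[\kappa^{-1},\kappa]$ with $\psi(\tilde\theta_a)=\lambda_a$ for all these indices. For every index $a$, the function $f_a=(1-\chi)^2(\lambda_a-\psi)^2$ then vanishes on the support of $\tilde\mu_a$. Taking the trace in Lemma~\ref{lem:measure},
\begin{equation}\label{eq:high}
\av{X\star[(1-\chi)(\Sigma-\psi)]}\to0 .
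\end{equation}

\emph{Step 3: the optimal filter.} By \eqref{eq:obs}, the function $D(t)=(\Sigma-\psi(t))N\,[N^\top(\Sigma-\psi(t))^2N]^{-1}$ is tame. By \eqref{eq:gap}, so is $\chi(t)(T-t)^{-1}$, extended by zero where $\chi=0$. Define
\[
\Psi(t)=\chi(t)(\tilde\Theta-t)N(T-t)^{-1}+(1-\chi(t))(\Sigma-\psi(t))D(t),\qquad\Phi^\star=-M^\top\Psi .
\]
Since $M^\top N=0$, the filter $\Phi^\star$ is tame. Since $N^\top\Psi=\Id$ and $MM^\top+NN^\top=\Id$, we have $N=M\Phi^\star+\Psi$. Filtering $X$ by both sides gives the exact decomposition
\[
U=Z\star\Phi^\star+V_1+V_2,
\]
where
\[
V_1=(RN)\star[\chi(T-t)^{-1}],\qquad V_2=\big(X\star[(1-\chi)(\Sigma-\psi)]\big)\star D .
\]
By \eqref{eq:high}, $\av{V_2}\to0$. Filtering commutes with conditioning on $(G,Z)$, so Lemma~\ref{lem:stein}(b) gives $\av{\EE[V_1\mid G,Z]}\to0$. Therefore
\begin{equation}\label{eq:final}
\av{\hat U-Z\star\Phi^\star}\to0,\qquad\av{U-\hat U-V_1}\to0 .
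\end{equation}

\emph{Step 4: conclusion.} We use the orthogonality of $U-\hat U$ and $\hat U$, then \eqref{eq:nuc} with \eqref{eq:final}, and then \eqref{eq:steinmat} with $\Phi=\chi N(T-t)^{-1}$. Since $\chi=1$ on the support of $\tilde\nu$,
\begin{equation}\label{eq:bayes2}
\tfrac1n\EE(U-\hat U)^\top(U-\hat U)=\tfrac1n\EE U^\top(U-\hat U)\approx\tfrac1n\EE U^\top V_1\approx\frac1g\int(T-t)^{-1}\tilde\nu(dt).
\end{equation}
The right-hand side equals $\frac h\Delta m(N^\top\Theta N)$. As $X-\hat X=(U-\hat U)N^\top$, this proves \eqref{eq:bayes}.

The spectrum of $L$ lies in $[-1,1]$, where $t\mapsto\Phi^\star(t/\omega)$ is $(C/\omega)$-Lipschitz. By Jackson's theorem, it is within $C/(\omega k)$ of a matrix polynomial of degree at most $k$. Since $\hat X=ZM^\top+\hat UN^\top$ and $1/\omega\leq\min(h,\Delta/h)$, \eqref{eq:linear} follows from \eqref{eq:final}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:regimes}}

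\begin{proof}
By \eqref{eq:gap}, the right-hand side of \eqref{eq:bayes2} has all its eigenvalues of order $1/g$. So $C^\star\approx0$ if and only if $\sigma\to\infty$. By \eqref{eq:theta}, this requires $d\ll\Delta\ell=o(n)$. Conversely, if $n/d\to\infty$, it holds for $\Delta\asymp\sqrt{nd}$. This proves part 2.

If $\sigma\to0$, then $g\to1$, $\tilde t_\star\to0$ and $\norm{\tilde\Theta-\Sigma^{-1}}\to0$. So \eqref{eq:bayes2} is $\approx C_0:=(N^\top\Sigma^{-1}N)^{-1}$. This is the covariance of $u_i$ given $z_i$, hence $C^\star\approx NC_0N^\top=C^{(0)}$.

For the converse, let $U_0=U-\EE[U\mid Z]=X\Sigma^{-1}NC_0$, so that $\tr(C^{(0)}-C^\star)=d\,\av{\EE[U_0\mid G,Z]}^2$. By \eqref{eq:steinmat} with $\Phi=\Id$, we have $\frac1n\EE X^\top\tilde LX\approx\Sigma\tilde\Theta-\Id/g=\Gamma\Sigma/\omega$. Hence
\[
\tfrac1n\EE\big[(\tilde LZ)^\top\EE[U_0\mid G,Z]\big]\approx\omega^{-1}M^\top\Gamma NC_0 .
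\]
If $v$ is a unit eigenvector of $N^\top\Gamma N$, then \eqref{eq:obsgamma} applied to $Nv$ gives $\norm{M^\top\Gamma Nv}\gtrsim1/h$. So $\norm{M^\top\Gamma N}_*\geq\norm{M^\top\Gamma N}_F^2/\norm\Gamma\gtrsim d/h$. Lemma~\ref{lem:stein}(a) gives $\av{\tilde LZ}\lesssim1$. By \eqref{eq:nuc}, $\av{\EE[U_0\mid G,Z]}\geq c/(h\omega)-o(1)=c\sigma/g-o(1)$, which proves part 1.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\subsection{Classical results}

\emph{Talagrand's inequality} \cite{Talagrand}. If $\Nn$ is a Gaussian law with precision matrix $J$, any law $\pi$ can be coupled with it so that $\EE\norm{x-x'}_J^2\leq2\KL(\pi\Vert\Nn)$.

\emph{Jackson's theorem} \cite[Chap.~7]{DeVore}. There are linear maps $\Pi_k$ from $C[-1,1]$ to polynomials of degree at most $k$ such that $\sup|f-\Pi_kf|\leq C\operatorname{Lip}(f)/k$, with $C$ absolute. Applying this to $v^\top\Phi v'$ for unit vectors $v,v'$ gives the same bound for matrix-valued $\Phi$ in spectral norm.

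\emph{Vizing's theorem} \cite{Vizing}. The edges of a graph of maximal degree $D$ can be partitioned into $D+1$ matchings.

\subsection{Sums over edges}

Let $\tau=\tr(\Gamma\Sigma)$. By \eqref{eq:scales}, $\tau/h\asymp\tau^2/d\asymp\Ii$. Since $\log q\leq q$ and $\EE q_{ij}=\Delta/n$, every random set of pairs $F$ satisfies
\begin{equation}\label{eq:logq}
\EE\sum_{ij\in F}\log q_{ij}\leq n\Delta/2 .
\end{equation}

\begin{lemma}\label{lem:edges}
Every random graph $F$ of maximal degree at most $\Delta$ satisfies
\begin{align}
\EE\sum_{ij\in F}|x_i^\top x_j|&\lesssim\tau\sqrt{n\Delta\,\EE|F|},\label{eq:abs}\\
-\EE\sum_{ij\in F}\log q_{ij}&=\Big(\ell-\Ii+\frac\tau h\Big)\EE|F|-\frac{\EE\simi(F)}h+o(n\Delta\Ii).\label{eq:expand}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:abs}, by Cauchy--Schwarz it suffices to show $\EE\sum_F(x_i^\top x_j)^2\lesssim n\Delta\tau^2$. If $h=1$, this follows from $2(x_i^\top x_j)^2\leq\norm{x_i}^4+\norm{x_j}^4$ and $\tau\asymp d$. Otherwise $\Ii=\ell$, so $\tau^2/d\asymp\ell$ and $\tau\gtrsim\ell$. For a large constant $C_1$, Bernstein's inequality gives
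\[
\PP(|x_1^\top x_2|>C_1\tau)\leq2\exp\big(-c\min(C_1^2\tau^2/d,\,C_1\tau)\big)\leq2e^{-2\ell}.
\]
As $\EE(x_1^\top x_2)^4\lesssim d^2$, all pairs above $C_1\tau$ together contribute $\lesssim n^2de^{-\ell}=n\Delta d\lesssim n\Delta\tau^2$. The other edges contribute at most $C_1^2\tau^2$ each.

For \eqref{eq:expand}, expand \eqref{eq:mehler}. The error term is $\frac1{2h}\EE\sum_i\deg_F(i)(x_i^\top\Gamma x_i-\tau)$, whose absolute value is $\lesssim n\Delta\norm\Gamma_F/h\asymp n\Delta\Ii/\sqrt d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eff}}\label{app:eff}

We first construct one regular graph with large similarity and large entropy.

\begin{lemma}\label{lem:construct}
There is a random $\Delta$-regular graph $G^*$ such that
\[
\EE\simi(G^*)\geq(1-o(1))\frac{n\Delta}2\tau,\qquad H(G^*\mid X)\geq\frac{n\Delta}2(\ell-\Ii)-Cn\Delta .
\]
\end{lemma}

\begin{proof}
\emph{Independent edges.} Fix a small $\delta>0$, and let primes denote the quantities defined with bandwidth $(1+\delta)h$. We have
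\[
\frac{d\log\rho_a}{d\log h}=-\frac{1-\rho_a^2}{1+\rho_a^2},\qquad\frac{d\,\Ii_h}{d\log h}=-\sum_a\frac{\rho_a^2}{1+\rho_a^2},
\]
so $\tau'\geq(1-\delta)\tau$ and $\Ii-\Ii'\gtrsim\delta\Ii$. Under the Gaussian law $K'\cdot(P\otimes P)$ of a pair $(x_1,x_2)$, the variable $x_1^\top x_2$ has mean $\tau'$ and variance $O(d)=o(\tau^2)$. The variable $\log K'$ has mean $\Ii'$ and variance $O(d/h^2)=O(\Ii)$. With $\Lambda=\lceil\Ii\rceil$, the event
\[
\mathcal E=\{x_1^\top x_2\geq(1-2\delta)\tau,\ \ \Lambda K'(x_1,x_2)\leq e^{\Ii}\}
\]
thus has probability $1-o(1)$ under this law.

Given $X$, let $F_0$ contain each pair independently with probability $\frac{\Lambda\Delta}n(K'1_{\mathcal E})(x_i,x_j)\leq e^{\Ii-\ell}\leq1$. Given $x_i$ alone, the degree of $i$ is binomial with parameters $n-1$ and $\Lambda\Delta\pi(x_i)/n$, where $\pi\leq1$ and $\EE\pi(x_i)\to1$. Hence $\EE|\deg_{F_0}(i)-\Lambda\Delta|=o(\Lambda\Delta)$.

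\emph{Reducing the degrees.} Let $F_1$ be a largest subgraph of $F_0$ of maximal degree at most $\Delta$. To bound its size, delete at each node of $F_0$ the edges in excess of $\Lambda\Delta$, apply Vizing's theorem, and keep the $\Delta$ largest matchings. This shows that $e=n\Delta/2-|F_1|$ has expectation $o(n\Delta)$. Changing the edges of $F_0$ at one node changes $|F_1|$ by at most $\Delta$. Exposing the nodes one at a time, the bounded differences inequality shows that the event $\mathcal G=\{|F_1|\geq n\Delta/3\}$ has probability at least $1-\exp(-cn)$. Moreover, for every graph $F$,
\begin{equation}\label{eq:spread}
\PP(F_1=F\mid X)\leq\PP(F\subset F_0\mid X)\leq\exp\big((\Ii-\ell)|F|\big).
\end{equation}

\emph{Completing the graph.} Outside $\mathcal G$, let $G^*$ be a fixed regular graph. On $\mathcal G$, list the nodes in increasing order, repeating each node $i$ exactly $\Delta-\deg_{F_1}(i)$ times, and group the list into $e$ consecutive pairs $(i,i')$, possibly with $i=i'$. For each pair in turn, choose uniformly an oriented edge $(j,j')$ of the current graph whose endpoints are neither equal nor adjacent to $i$ or $i'$. Replace it by $ij$ and $i'j'$. There are at least $2n\Delta/3-4\Delta(\Delta+1)\geq n\Delta/2$ choices at each step, and the final graph $G^*$ is $\Delta$-regular.

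\emph{Entropy.} The degree sequence of $F_1$ takes at most $(\Delta+1)^n$ values and determines $e$ and the pairs. Given these, each step can be undone in at most $\Delta^2$ ways. With \eqref{eq:spread} and $2\Delta^2/(n\Delta)\leq2\exp(\Ii-\ell)$, every regular graph $F$ satisfies
\[
\PP(G^*=F,\ \mathcal G\mid X)\leq(\Delta+1)^n\,2^{n\Delta/2}\exp\big((\Ii-\ell)n\Delta/2\big).
\]
Therefore $H(G^*\mid X)\geq H(G^*,1_{\mathcal G}\mid X)-\log2\geq\PP(\mathcal G)\frac{n\Delta}2(\ell-\Ii)-Cn\Delta$. This gives the entropy bound, since $\ell\exp(-cn)\to0$.

\emph{Similarity.} On $\mathcal G$, at most $2e$ edges of $G^*$ are not in $F_1$. So $\EE|G^*\setminus F_1|=o(n\Delta)$, and by \eqref{eq:abs} these edges contribute $o(n\Delta\tau)$ to $\EE\simi(G^*)$. Every other edge contributes at least $(1-2\delta)\tau$. We conclude by letting $\delta\to0$ slowly enough with $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
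For a neighbor graph, $\Ii=\ell$, and Lemma~\ref{lem:construct} gives $\EE\simi(G)\geq(1-o(1))n\Delta\tau/2$. By \eqref{eq:logq} and \eqref{eq:expand},
\[
-\frac{n\Delta}2\leq-\EE\sum_{ij\in G}\log q_{ij}\leq\frac\tau h\Big(\EE|G|-\frac{n\Delta}2\Big)+o(n\Delta\Ii).
\]
Both claims follow, since $|G|\leq n\Delta/2$, $\ H(G\mid X)\geq0$ and $\tau/h\asymp\Ii\to\infty$.

For the kernel graph, $|G|=n\Delta/2$. On regular graphs, $\prod_{ij\in G}W_g(x_i,x_j)$ is proportional to $e^{\simi(G)}$, with a factor depending only on $X$. By the Gibbs variational principle, $G$ maximizes $\EE\simi(G)+H(G\mid X)$ among random regular graphs. As $h\geq1$,
\[
\frac{\EE\simi(G)}h+H(G\mid X)\geq\frac{\EE\simi(G^*)+H(G^*\mid X)}h\geq\frac{n\Delta}2\cdot\frac{\tau+\ell-\Ii}h-o(n\Delta\Ii).
\]
Either $h=1$ or $\ell=\Ii$, so $(\ell-\Ii)/h=\ell-\Ii$. Then \eqref{eq:expand} gives \eqref{eq:eff}.
\end{proof}

\subsection{Examples of neighbor graphs}\label{app:examples}

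Let $\ell\leq\kappa d$ and $h=h_c$. By \eqref{eq:logq}, \eqref{eq:expand} and Lemma~\ref{lem:construct}, the largest expected similarity is $(1+o(1))n\Delta\tau/2$, whether or not we restrict to regular graphs. Among regular graphs, maximizing the similarity is the same as minimizing the total squared length. So the shortest regular graph is a neighbor graph.

Now let $d\gg\log^3n$ and $\log n\ll D\ll n$. Link $i$ and $j$ when $x_i^\top x_j\geq t\sqrt{\tr\Sigma^2}$, where a standard normal exceeds $t$ with probability $D/n$. Given $x_i$, the products $x_i^\top x_j$ are independent centered Gaussians of variance $x_i^\top\Sigma x_i$. With high probability, this variance is $(1+O(\sqrt{\log n/d}))\tr\Sigma^2$ for all $i$. Since $t^2\sim2\log(n/D)$, Chernoff's bound shows that all degrees are $(1+o(1))D$ with high probability.

Take $\Delta=(1+o(1))D$ bounding these degrees, and replace the graph by the empty one on the exceptional event. As $d\gg\ell$, we have $\rho_a\sim\lambda_a/h$, so $\tau\sim\sqrt{2\ell\tr\Sigma^2}\sim t\sqrt{\tr\Sigma^2}$. The threshold graph is therefore a neighbor graph. The same holds for the $D$-nearest-neighbor graph for the inner product, symmetrized by union or intersection, since with high probability it lies between two threshold graphs with parameters $(1\pm o(1))D$.

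\end{document}
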